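# Sharp Model-RIP Bounds for the Invertibility of Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Gilbert, Zhang, Lee, Zhang and Lee explained the approximate invertibility of a convolutional layer by proving that random filters satisfy a model-based Restricted Isometry Property (model-RIP). Their theorem requires the number of channels to grow with the input length. We show that the input length is irrelevant once it is twice the filter length. We give a condition that is sufficient for sub-Gaussian filters and necessary for Gaussian filters, and we find its exact leading constant. We then turn to arbitrary filters, including learned ones. For layers of bounded redundancy whose sparsity exceeds a squared logarithm, we determine the order of the smallest distortion that any filter bank can achieve. Random filters attain it when few filters are active, and explicit chirp filters do better when many are active. Two-sided reconstruction bounds follow.

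## 1 Introduction

Convolutional Neural Networks (CNNs) are trained to discriminate, yet their hidden activations retain much of the input. Dosovitskiy and Brox [2016] recovered images from these activations. Zhang et al. [2016] found that recovery is nearly perfect when the pooling switches are kept.

Gilbert et al. [2017] accounted for this by viewing convolution and max pooling as one step of a sparse recovery algorithm. Consider a layer with $K$ random filters of length $\ell$ on $M$ channels, applied with stride $t$ at $n$ positions of an input of length $D$. Their main theorem (Theorem 3.1 there) gives the model-RIP for $k$ active filters, with distortion $\delta$ and probability $1-\epsilon$, provided that

$$
M\ell\ \ge\ \frac{D}{\ell}\cdot\frac{C}{\delta^2}\Big(k\log(Kn)+\log\frac1\epsilon\Big). \tag{1}
$$

The factor $D/\ell$ is large for the short filters used in practice. The theorem also leaves open whether trained filters could do better.

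In this paper, we address both points. The quantities that govern the answer are

$$
\nu=\min\{n,\lceil \ell/t\rceil\},\qquad L=\log\frac{eK\nu}{k},\qquad H=kL .
$$

We make three contributions:

1. we replace (1) by $M\ell\ge C\delta^{-2}(H+\log(1/\epsilon))$, prove that this is necessary for Gaussian filters, and show that their distortion is $(2+o(1))\sqrt{H/(M\ell)}$;
2. we prove that in a redundant layer *every* filter bank needs $M\ell\ge c\,\delta^{-2}\min\{H,K,k^{3/2}\}$ to satisfy the model-RIP used for reconstruction; and
3. we construct filters that attain the term $K$ at bounded redundancy, so that the optimal filter size there has order $\delta^{-2}\min\{H,K\}$ whenever $k\ge L^2$.

In other words, the cost of invertibility is local, and choosing the filters well can reduce its order only in a regime that we identify.

## 2 Preliminaries

This section reviews earlier work and fixes notation. Throughout, $c$ and $C$ are positive constants that may change between occurrences and depend only on their subscripts. Unmarked norms are Euclidean or spectral.

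### 2.1 Random and Designed Filters

For unstructured $s$-sparse vectors, Haupt et al. [2010] proved the RIP of random Toeplitz matrices with a dimension quadratic in $s$. Laszkiewicz et al. [2023] adapted their argument to convolutional layers. Romberg and Neelamani [2010] obtained $s\log^5 N$ for concatenated random convolutions, where $N$ is the code length. Krahmer et al. [2014] obtained $s\log^2 s\log^2N$ for partial random circulant matrices, and we use their way of writing a convolution as a matrix acting on the filter. Papyan et al. [2017] developed the idea that convolutional guarantees should be local. Their bounds rest on coherence, so in redundant layers they are quadratic in the sparsity.

Exact constants have been studied for matrices without convolutional structure. Cai et al. [2021] treated small principal minors of Wishart matrices. Dong et al. [2026] found the limit $2\sqrt{k\log(N/k)}$ for principal minors of Gaussian Wigner matrices by the second moment method. We also use that method, combined with concentration as in Frieze [1990]. The new difficulty is that two codes can share filters at many different relative shifts.

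For arbitrary matrices, the classical lower bounds are the coherence bound of Welch [1974] and the row bounds $s/\delta^2$ and $s\log(N/s)$ [Foucart and Rauhut, 2013]. Kümmerle and Mixon [2026, Theorem 4] split each row of a Gram matrix into large and small entries and obtained a $k^{3/2}$ bound for its entrywise absolute value. A similar splitting and the same exponent occur in our lower bound, which concerns the signed matrix. Chirps are a classical source of sequences with low correlation [Alltop, 1980].

### 2.2 Convolutional Layers

We use the layer of Gilbert et al. [2017]. Put $m=M\ell$ and $D=(n-1)t+\ell$. We assume $t\le\ell$, since a larger stride gives the same inner products as $t=\ell$.

The filters are $w_1,\dots,w_K\in\mathbb R^m$. For $0\le j<n$, the isometry $S_j:\mathbb R^m\to\mathbb R^{MD}$ places a filter at positions $jt,\dots,jt+\ell-1$ of each channel. The matrix $W\in\mathbb R^{Kn\times MD}$ has rows $a_{i,j}=S_jw_i$. Write

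$$
G=WW^T,\qquad E=G-I,\qquad \rho=\frac{Kn}{MD}.
$$

The entry of $E$ at $(i,j),(i',j')$ depends only on $i$, $i'$ and $j-j'$. It vanishes when $|j-j'|\ge\nu$.

We call $\rho$ the *redundancy*; Gilbert et al. assume $\rho\ge1$. Since $\max\{\ell,nt\}\le D\le nt+\ell$ and $t\nu\le2\ell$, we have $n\ell\le D\nu\le3n\ell$. Hence

$$
\frac{K\nu}{3m}\le\rho\le\frac{K\nu}{m}. \tag{2}
$$

### 2.3 Model-Based Compressive Sensing

A *model support* is a set of at most $k$ indices $(i,j)$ whose filters $i$ are distinct. Let $\mathcal M_k=\mathcal M_k^1$ consist of the vectors with such a support, and let $\mathcal M_k^2=\mathcal M_k+\mathcal M_k$. The model-RIP constants [Baraniuk et al., 2010] of $W^T$ are

$$
\delta_{rk}=\sup\big\{\,\big|\|W^Tz\|^2-1\big| : z\in\mathcal M_k^r,\ \|z\|=1\big\},\qquad r=1,2.
$$

Equivalently, $\delta_{rk}$ is the largest norm of a principal submatrix of $E$ on a union of $r$ model supports. In particular,

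$$
|y^TEz|\le\delta_{2k}\|y\|\|z\|\qquad(y,z\in\mathcal M_k). \tag{3}
$$

The pooling operator $\mathbb M(h,k)$ selects an entry of largest modulus for each filter and keeps the $k$ largest of these in their original positions. It returns a point of $\mathcal M_k$ nearest to $h$.

## 3 Analysis

The input is $x=W^Tz$ with $z\in\mathcal M_k$. The layer computes $\hat z=\mathbb M(Wx,k)$, and the reconstruction is $\hat x=W^T\hat z$.

### 3.1 Model-RIP and Random Filters

Our first result determines, up to a constant factor, how large random filters must be. The proofs for this subsection are in Appendix A.

**Theorem 3.1.** *Let the entries of $\sqrt m\,w_1,\dots,\sqrt m\,w_K$ be independent, with mean zero, variance one and sub-Gaussian norm at most $\kappa$. Let $\delta,\epsilon\in(0,1)$.*

*(a) If*

$$
M\ell\ \ge\ \frac{C_\kappa}{\delta^2}\Big(k\log\frac{eK\nu}{k}+\log\frac1\epsilon\Big), \tag{4}
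$$

*then $\delta_k\le\delta_{2k}\le\delta$ with probability at least $1-\epsilon$.*

*(b) Suppose that the entries are Gaussian, $k\ge2$ and $\epsilon\le c$. If $\delta_k\le\delta$ with probability at least $1-\epsilon$, then (4) holds with $c$ in place of $C_\kappa$.*

Compared with (1), the factor $D/\ell$ is gone. The logarithm counts only the shifts at which two filters overlap, and $K$ is replaced by $eK/k$. Thus a filter bank of fixed size serves inputs of every length. The theorem also covers $\mathcal M_k^2$, where the coordinates of $W^Tz$ lose the independence used in the earlier proof.

For Gaussian filters we can identify the constant.

**Theorem 3.2.** *For Gaussian filters, along any sequence of parameters with $k\to\infty$, $L\to\infty$ and $H/(M\ell)\to0$,*

$$
\delta_k\Big/\sqrt{\frac{H}{M\ell}}\ \longrightarrow\ 2\qquad\text{in probability.}
$$

For small distortion, the model-RIP therefore has a sharp threshold at $M\ell=(4+o(1))H/\delta^2$.

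### 3.2 Model-RIP and Arbitrary Filters

Without redundancy, $W$ can be orthogonal. The next theorem shows that any fixed amount of redundancy forces distortion, however the filters are obtained. The proofs for this subsection are in Appendix B.

**Theorem 3.3.** *Let $0<\beta\le1$ and $\rho\ge1+\beta$. Every filter bank with $\delta_{2k}\le1/2$ satisfies*

$$
M\ell\,\delta_{2k}^2\ \ge\ c_\beta\min\{H,\ K,\ k^{3/2}\}.
$$

The term $K$ cannot be removed.

**Theorem 3.4.** *If $\rho\ge1$, there is an explicit filter bank with $M\ell\,\delta_{2k}^2\le C\rho K$ for every $k\le K$.*

**Corollary 3.5.** *Let $\delta^*$ be the infimum of $\delta_{2k}$ over all filter banks. If $\rho\ge1+\beta$ and $k\ge L^2$, then*

$$
c_\beta\min\Big\{1,\frac{H}{M\ell},\frac{K}{M\ell}\Big\}\ \le\ (\delta^*)^2\ \le\ C\min\Big\{1,\frac{H}{M\ell},\frac{\rho K}{M\ell}\Big\}.
$$

*Proof.* The lower bound is Theorem 3.3. The three upper bounds come from the zero filters, Theorem 3.1(a) with $\epsilon=1/2$, and Theorem 3.4. ∎

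There are two regimes. If $H\le K$, random filters are optimal up to a constant at every redundancy, and training cannot improve the order of their distortion. If $K<H\le cM\ell$ and $\rho$ is bounded, the explicit filters are optimal. Gaussian filters then lose a factor of order $\sqrt{H/K}$, which equals $\sqrt{\log(e\nu)}$ when all filters are active.

### 3.3 Reconstruction Bounds

Let $\mathcal E$ be the supremum of $\|\hat x-x\|/\|x\|$ over nonzero $z\in\mathcal M_k$. The distortion controls $\mathcal E$ from both sides.

**Theorem 3.6.** *If $\delta_{2k}<1$, then*

$$
\delta_k\sqrt{\frac{1-\delta_{2k}}{1+\delta_k}}\ \le\ \mathcal E\ \le\ 2\delta_{2k}\sqrt{\frac{1+\delta_{2k}}{1-\delta_k}} .
$$

*In the setting of Theorem 3.2, with probability tending to one,*

$$
(2-o(1))\sqrt{\frac H{M\ell}}\ \le\ \mathcal E\ \le\ C\sqrt{\frac H{M\ell}} .
$$

The proof is in Appendix C. The deterministic upper bound is the standard thresholding estimate of Blumensath and Davies [2009]. The lower bound shows that our rate is the true worst-case error of the layer.

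## 4 Conclusion

We have found the sharp form of the model-RIP theorem for random convolutional layers and compared random filters with the best possible ones. Corollary 3.5 leaves two ranges open: small sparsity $k<L^2$, and $H>K$ with unbounded redundancy. Like the theorem they improve, our results concern a single one-dimensional layer with pooling over all shifts. Local pooling and depth remain for future work.

## References

- W. O. Alltop. Complex sequences with low periodic correlations. *IEEE Trans. Inf. Theory*, 1980.
- R. Baraniuk, V. Cevher, M. Duarte, C. Hegde. Model-based compressive sensing. *IEEE Trans. Inf. Theory*, 2010.
- T. Blumensath, M. Davies. Iterative hard thresholding for compressed sensing. *Appl. Comput. Harmon. Anal.*, 2009.
- T. T. Cai, T. Jiang, X. Li. Asymptotic analysis for extreme eigenvalues of principal minors of random matrices. *Ann. Appl. Probab.*, 2021.
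- Z. Dong, T. Jiang, T. Pham, J. Yao. Extreme principal minors of Wishart and deformed GOE matrices. arXiv:2608.13154, 2026.
- A. Dosovitskiy, T. Brox. Inverting visual representations with convolutional networks. *CVPR*, 2016.
- S. Foucart, H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.
- A. Frieze. On the independence number of random graphs. *Discrete Math.*, 1990.
- A. C. Gilbert, Y. Zhang, K. Lee, Y. Zhang, H. Lee. Towards understanding the invertibility of convolutional neural networks. *IJCAI*, 2017. arXiv:1705.08664.
- J. Haupt, W. Bajwa, G. Raz, R. Nowak. Toeplitz compressed sensing matrices with applications to sparse channel estimation. *IEEE Trans. Inf. Theory*, 2010.
- F. Krahmer, S. Mendelson, H. Rauhut. Suprema of chaos processes and the restricted isometry property. *Comm. Pure Appl. Math.*, 2014.
- C. Kümmerle, D. G. Mixon. Explicit restricted isometries with $k=m^{2/3-o(1)}$. arXiv:2611.14475, 2026.
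- M. Laszkiewicz, J. Ricker, J. Lederer, A. Fischer. Single-model attribution of generative models through final-layer inversion. arXiv:2306.06210, 2023.
- B. Laurent, P. Massart. Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.*, 2000.
- M. Ledoux, M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.
- V. Papyan, J. Sulam, M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. *IEEE Trans. Signal Process.*, 2017.
- J. Romberg, R. Neelamani. Sparse channel separation using random probes. *Inverse Problems*, 2010.
- M. Rudelson, R. Vershynin. Hanson–Wright inequality and sub-Gaussian concentration. *Electron. Commun. Probab.*, 2013.
- M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- A. R. Zhang, Y. Zhou. On the non-asymptotic and sharp lower tail bounds of random variables. *Stat*, 2020.
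- Y. Zhang, K. Lee, H. Lee. Augmenting supervised neural networks with unsupervised objectives for large-scale image classification. *ICML*, 2016.

# Appendix

## A Mathematical Analysis: Random Filters

Let $\xi=\sqrt m\,(w_1,\dots,w_K)$, and let $A$ be positive semidefinite. The Hanson–Wright inequality [Rudelson and Vershynin, 2013] states that

$$
\mathbb P\big(|\xi^TA\xi-\operatorname{tr}A|>s\big)\le2\exp\big(-c_\kappa\min\{s^2/\|A\|_F^2,\ s/\|A\|\}\big). \tag{5}
$$

For Gaussian $\xi$, Laurent and Massart [2000] give

$$
\mathbb P\big(|\xi^TA\xi-\operatorname{tr}A|\ge2\|A\|_F\sqrt s+2\|A\|s\big)\le2e^{-s}. \tag{6}
$$

We also use three standard Gaussian facts [Ledoux and Talagrand, 1991].

- If $F$ is $\Lambda$-Lipschitz, then $\mathbb P(|F(\xi)-\mathbb EF(\xi)|\ge s)\le2e^{-s^2/(2\Lambda^2)}$.
- (Sudakov.) The maximum of $N$ centered jointly Gaussian variables at mutual $L^2$ distance at least $d$ has mean at least $cd\sqrt{\log N}$.
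- A seminorm $Y$ of a centered Gaussian vector satisfies $\mathbb EY^2\le C(\mathbb EY)^2$.

Finally, the unit sphere of $\mathbb R^d$ has a $\theta$-net with at most $(1+2/\theta)^d$ points. For $\theta<1/2$, the norm of a symmetric matrix is at most $(1-2\theta)^{-1}$ times the largest modulus of its quadratic form on that net.

The first lemma is deterministic and removes the input length.

**Lemma A.1 (Localization).** *For an integer $R\ge2$, define $\delta_{rk}^{(R)}$ like $\delta_{rk}$, using only vectors supported on shifts $j<R\nu$. Then $\delta_{rk}\le(1+2/R)\,\delta_{rk}^{(R)}$.*

*Proof.* Let $z\in\mathcal M_k^r$ be a unit vector, and let $z^b$ be its restriction to the block $b\nu\le j<(b+1)\nu$. Only equal or adjacent blocks interact through $E$. By translation invariance, the principal submatrix of $E$ on the part of $\operatorname{supp}z$ in any $R$ consecutive blocks has norm at most $\delta_{rk}^{(R)}$.

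We have $\sum_b\|z^b\|\|z^{b+1}\|\le1$, so some residue class of $b$ modulo $R$ contributes at most $1/R$ to this sum. Cut $z$ after every block in that class. The resulting pieces contribute at most $\delta_{rk}^{(R)}$ to $|z^TEz|$ in total. The terms across the cuts contribute at most $2\delta_{rk}^{(R)}/R$. ∎

Write $W^Tz=V_z\xi$, where

$$
V_z=m^{-1/2}\,[\,Z_1\ \cdots\ Z_K\,],\qquad Z_i=\sum_jz_{i,j}S_j,\qquad A_z=V_z^TV_z .
$$

**Lemma A.2.** *A unit vector $z\in\mathcal M_k^r$ satisfies $\operatorname{tr}A_z=1$ and $\|A_z\|_F^2\le\|A_z\|\le r/m$.*

*Proof.* Each matrix $S_j$ has $m$ ones, and different $S_j$ have their ones in different entries. This gives the trace. Each filter carries at most $r$ nonzero coefficients, so

$$
\|A_z\|=\|V_zV_z^T\|\le\frac1m\sum_i\Big(\sum_j|z_{i,j}|\Big)^2\le\frac rm .
$$

Finally, $\|A_z\|_F^2\le\|A_z\|\operatorname{tr}A_z$. ∎

The number of model supports of size $k$ on the shifts $j<R\nu$ is at most

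$$
\binom Kk(R\nu)^k\le e^HR^k. \tag{7}
$$

**Theorem 3.1 (Restated).** *Condition (4) is sufficient for sub-Gaussian filters. Up to its constant, it is necessary for Gaussian filters when $k\ge2$ and $\epsilon\le c$.*

*Proof.* (a) Apply Lemma A.1 with $R=2$, and take a $1/4$-net for every union of two supports counted in (7). Then $\delta_{2k}$ is at most four times the maximum of $|\xi^TA_z\xi-1|$ over these nets. By (5) and Lemma A.2,

$$
\mathbb P(\delta_{2k}>\delta)\le2e^{2H}18^{2k}\exp(-c_\kappa m\delta^2).
$$

Since $H\ge k$, condition (4) makes this at most $\epsilon$.

(b) We have $\delta_k\ge\|w_1\|^2-1$. For $0<\delta<1$, the chi-square tail satisfies $\mathbb P(\chi_m^2>(1+\delta)m)\ge ce^{-Cm\delta^2}$ [Zhang and Zhou, 2020]. Hence $\log(1/\epsilon)\le C(1+m\delta^2)$. As $H\ge1$, it remains to prove $H\le Cm\delta^2$.

Let $J=\{0\le j<n:jt\le\ell/2\}$, so that $\nu/2\le|J|\le m$. Put $b_j=S_j^TS_0w_1$. For distinct $j,j'\in J$,

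$$
\mathbb E\|b_j\|^2=1-jt/\ell\ge1/2,\qquad \mathbb E\langle b_j,b_{j'}\rangle=0 .
$$

The norms $\|b_j\|$ and $\|b_j-b_{j'}\|$ number at most $m^2$, and each is a $2/\sqrt m$-Lipschitz function of $\xi$. If $m$ exceeds an absolute constant, concentration shows that with probability at least $1/2$ they are all at least $1/2$. For smaller $m$, replace $J$ by $\{0\}$ and use $\mathbb P(\chi_m^2\ge m/4)\ge1/2$. In both cases $|J|\ge c\nu$. Condition on such a $w_1$.

From the remaining filters form $k-1$ disjoint groups of size $g=\lfloor(K-1)/(k-1)\rfloor\ge K/(2k)$. For $i$ in one group and $j\in J$, consider the Gaussian variables

$$
\langle a_{1,0},a_{i,j}\rangle=\langle b_j,w_i\rangle .
$$

Together with $0$, they are at mutual $L^2$ distance at least $1/(2\sqrt m)$. By Sudakov's inequality, their largest modulus has mean at least $c\sqrt{\log(1+g|J|)/m}\ge c\sqrt{L/m}$.

Let $Y$ be the sum of these $k-1$ maxima, divided by $\sqrt{k-1}$. Then $\mathbb EY\ge c\sqrt{H/m}$. The maximizing indices and $(1,0)$ form a model support, so $Y\le\delta_k$. Since $Y$ is a Gaussian seminorm, the Paley–Zygmund inequality gives $\mathbb P(Y\ge\mathbb EY/2)\ge c$. Removing the conditioning, $\delta_k\ge c\sqrt{H/m}$ with probability at least an absolute constant. For $\epsilon$ below that constant, $\delta\ge c\sqrt{H/m}$. ∎

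**Theorem 3.2 (Restated).** *For Gaussian filters with $k,L\to\infty$ and $H=o(m)$, we have $\delta_k/\tau\to1$ in probability, where $\tau=2\sqrt{H/m}$.*

*Proof.* Put $R=\lceil L\rceil$.

*Upper bound.* Take a $1/R$-net for each support counted in (7), and apply (6) with

$$
s=H+k\log\big(R(2R+1)\big)+k=(1+o(1))H .
$$

By Lemmas A.1 and A.2, with probability at least $1-2e^{-k}$,

$$
\delta_k\le\frac{1+2/R}{1-2/R}\Big(2\sqrt{s/m}+2s/m\Big)=(1+o(1))\tau .
$$

*Test vectors.* Form $k$ disjoint groups of $g=\lfloor K/k\rfloor$ filters, and put $\nu'=\lceil\nu/R\rceil$. Then $\log(g\nu')=(1-o(1))L$. Let $\mathcal T$ consist of the vectors

$$
z=k^{-1/2}\sum_{s=1}^ke_{(i_s,j_s)},\qquad i_s\text{ in group }s,\quad 0\le j_s<\nu' .
$$

Write $Q_z=\|W^Tz\|^2$, and let $Z$ count the $z\in\mathcal T$ with $Q_z\ge1+\tau$. All estimates below are uniform over $\mathcal T$.

*First moment.* The covariance matrix of $W^Tz$ is $(mk)^{-1}\sum_sS_{j_s}S_{j_s}^T$. It is diagonal, has trace one, and has entries in $[0,1/m]$. At least

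$$
m'=M\big(\ell-(\nu'-1)t\big)\ge m(1-2/R)
$$

of these entries equal $1/m$. Therefore $Q_z-1=(\chi^2_{m'}-m')/m+Y$, where $Y$ is independent of the first term, centered, and of variance at most $2/m$. By Chebyshev's inequality,

$$
\mathbb P(Q_z\ge1+\tau)\ge\tfrac12\,\mathbb P\big(\chi_{m'}^2-m'\ge2\sqrt{mH}+2\sqrt m\big)=e^{-H+o(H)}. \tag{8}
$$

The last step is Cramér's moderate deviation theorem: $\log\mathbb P(\chi_N^2-N\ge y\sqrt{2N})\sim-y^2/2$ when $y\to\infty$ and $y=o(\sqrt N)$.

*Second moment.* For $z,z'\in\mathcal T$, let $k_\Delta$ count the groups $s$ with $i_s=i_s'$ and $j_s-j_s'=\Delta$. We have

$$
V_zV_{z'}^T=\frac1{mk}\sum_{s:\,i_s=i'_s}S_{j_s}S_{j'_s}^T .
$$

Each matrix $S_jS_{j'}^T$ has Frobenius norm $\sqrt m$, and those with different values of $j-j'$ occupy different diagonals. Hence

$$
\operatorname{tr}(A_zA_{z'})=\|V_zV_{z'}^T\|_F^2\le\frac1m\sum_\Delta(k_\Delta/k)^2 .
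$$

Let $q=\min\{\sqrt k,L\}$, and call $\Delta$ *heavy* if $k_\Delta\ge k/q$. Let $\alpha k$ be the sum of $k_\Delta$ over heavy $\Delta$. Then $\sum_\Delta(k_\Delta/k)^2\le\alpha^2+1/q$. The matrix $A=A_z+A_{z'}$ thus satisfies

$$
\|A\|_F^2\le2(1+\alpha^2+1/q)/m,\qquad\|A\|\le2/m .
$$

Applying (6) to $Q_z+Q_{z'}$ gives

$$
\mathbb P(Q_z\ge1+\tau,\ Q_{z'}\ge1+\tau)\le\exp\Big(-\frac{2H}{1+\alpha^2}+o(H)\Big). \tag{9}
$$

Now fix $z$. There are at most $q$ heavy differences, so their set can be chosen in at most $(2\nu')^q$ ways. The groups that realize them can be chosen in at most $2^k$ ways. The fraction of $z'\in\mathcal T$ with a given $\alpha$ is therefore at most

$$
(2\nu')^q\,2^k\Big(\frac q{g\nu'}\Big)^{\alpha k}=e^{-\alpha H+o(H)}. \tag{10}
$$

The parameter $\alpha$ takes at most $k+1$ values, and

$$
\alpha+\frac2{1+\alpha^2}-2=\frac{\alpha(1-\alpha)^2}{1+\alpha^2}\ge0 .
$$

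So (9) and (10) give $\mathbb EZ^2\le|\mathcal T|^2e^{-2H+o(H)}$. Together with (8),

$$
\mathbb P(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\ge e^{-o(H)} .
$$

*Concentration.* By Lemma A.2, $F=\max_{z\in\mathcal T}\|V_z\xi\|$ is $m^{-1/2}$-Lipschitz. We have just shown that $\mathbb P(F\ge\sqrt{1+\tau})\ge e^{-o(H)}$, so Gaussian concentration forces $\mathbb EF\ge\sqrt{1+\tau}-o(\tau)$. Since $m\tau^2\to\infty$, a second application gives $F\ge\sqrt{1+\tau}-o(\tau)$ with probability tending to one. On that event, $\delta_k\ge F^2-1\ge(1-o(1))\tau$. ∎

## B Mathematical Analysis: Arbitrary Filters

Let $\zeta_1,\dots,\zeta_k$ be independent uniform signs. We use two results about them.

- *Sudakov minoration for signs* [Talagrand, 2014]. If $y_1,\dots,y_N\in[-b,b]^k$ are at mutual Euclidean distance at least $d$, then
$$
\mathbb E\max_u\langle\zeta,y_u\rangle\ge c\min\{d\sqrt{\log N},\ d^2/b\}. \tag{11}
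$$
- *Contraction* [Ledoux and Talagrand, 1991]. Applying a 1-Lipschitz function $\phi$ with $\phi(0)=0$ to every coordinate of every $y_u$ does not increase $\mathbb E\max_u\langle\zeta,y_u\rangle$.

**Theorem 3.3 (Restated).** *Let $p=\min\{L,K/k,\sqrt k\}$. If $\rho\ge1+\beta$ and $\delta=\delta_{2k}\le1/2$, then $\delta^2\ge c_\beta\,kp/m$.*

*Proof.* Suppose that

$$
\delta^2\le\eta\,kp/m, \tag{12}
$$

where $\eta\le1$ will be chosen small in terms of $\beta$. We will construct a random code that interferes with $k$ other filters, each at its own best shift.

Let $P$ be the orthogonal projection onto the range of $G$, and put $\sigma^2=\beta/(72m)$.

**Lemma B.1 (Interference).** *If $v\in\mathcal M_k^2$ is a unit vector with $v^TPv\le(1+\beta/2)/\rho$, then $\|Ev\|^2\ge\sigma^2K\nu$.*

*Proof.* Put $\gamma=v^TGv\ge1/2$. Since $\gamma=\langle Gv,Pv\rangle$, we have $\|Gv\|^2\ge\gamma^2/(v^TPv)$. Also $1-2\gamma\ge-\gamma^2$ and $1\le\rho/(1+\beta)$. Thus

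$$
\|Ev\|^2=\|Gv\|^2-2\gamma+1\ge\gamma^2\Big(\frac{\rho}{1+\beta/2}-\frac\rho{1+\beta}\Big)\ge\frac{\beta\rho}{24}.
$$

Now use (2). ∎

Call an index $u=(i,j)$ *good* if $P_{uu}\le(1+\beta/4)/\rho$. Since $\operatorname{tr}P\le MD$, the average of $P_{uu}$ is at most $1/\rho$. By Markov's inequality, at least a fraction $\beta/5$ of the indices are good.

Put $b=\sqrt{\eta p/m}$, so that $b\ge\delta/\sqrt k$. Let $f_u$ be the column $Ee_u$ with every entry clipped to $[-b,b]$.

**Lemma B.2 (Clipping).** *Every index $u$ satisfies $\|Ee_u-f_u\|^2\le2\eta K\nu/m$. Moreover, $p\ge\beta/(576\eta)$.*

*Proof.* The entries of $Ee_u$ at a given shift belong to distinct filters. By (3), any $k$ of them have norm at most $\delta$. So fewer than $k$ of them exceed $b$ in modulus, and those have squared norm at most $\delta^2\le\eta K/m$. The column is supported on fewer than $2\nu$ shifts, which proves the first claim.

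Also $\|f_u\|^2\le2K\nu b^2$. As $p\ge1$, it follows that $\|Ee_u\|^2\le8\eta pK\nu/m$. Comparing with Lemma B.1 for a good $u$ proves the second claim. ∎

By taking $\eta$ small, we may therefore assume that $p$, and with it $L$ and $K/k$, exceeds any prescribed function of $\beta$.

**Lemma B.3 (Separation).** *There are an interval $J$ of at most $2\nu$ shifts and index sets $U_1,\dots,U_k$ with shifts in $J$ that have the following properties. The sets use disjoint groups of filters, each has size $N=\lfloor e^{\beta p/12}\rfloor$, and*

$$
\|f_u-f_{u'}\|^2\ge\sigma^2K\nu\qquad\text{for distinct }u,u'\in U_s .
$$

*Proof.* Partition the shifts into intervals with lengths in $[\nu,2\nu)$. In some interval $J$, at least a fraction $\beta/5$ of the indices are good. Then at least $\beta K/10$ filters each have at least $\beta\nu/10$ good shifts in $J$. Since $K/k$ is large, these filters contain $k$ disjoint groups of size at least $\beta K/(20k)$. The number of good indices that each group has in $J$ is at least

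$$
\frac{\beta^2K\nu}{200k}\ \ge\ e^{L/2}\ \ge\ N^{6/\beta}.
$$

Join two good indices by an edge if $P_{uu'}<-\beta/(4\rho)$. On a clique of size $q$, the entries of $P$ have a nonnegative sum. Hence $q(1+\beta/4)\ge q(q-1)\beta/4$, and so $q\le q_0:=\lfloor6/\beta\rfloor$. By the Erdős–Szekeres bound, a graph with no clique of size $q_0+1$ and at least $\binom{N+q_0-1}{q_0}$ vertices has an independent set of size $N$. This binomial coefficient is at most $N^{q_0}$, so each group contains such a set $U_s$.

For distinct $u,u'\in U_s$, the vector $v=(e_u-e_{u'})/\sqrt2$ lies in $\mathcal M_k^2$ and satisfies $v^TPv\le(1+\beta/2)/\rho$. For small $\eta$, Lemmas B.1 and B.2 give

$$
\|f_u-f_{u'}\|\ge\sigma\sqrt{2K\nu}-2\sqrt{2\eta K\nu/m}\ge\sigma\sqrt{K\nu}. \qquad∎
$$

We now choose the random code. Let $J^+$ consist of the shifts at distance less than $\nu$ from $J$. Then $|J^+|\le4\nu$, and every $f_u$ with $u\in U_s$ is supported on these shifts. Partition all the filters into $k$ nonempty classes of size at most $2K/k$. Independently for each $r\le k$, choose an index $X_r$ uniformly among those with filter in class $r$ and shift in $J^+$. Each eligible index is chosen with probability at least $k/(8K\nu)$. Put

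$$
y_u=\big(f_u(X_1),\dots,f_u(X_k)\big),\qquad z=\sum_{r=1}^k\zeta_re_{X_r}\in\mathcal M_k .
$$

Fix $s$. For distinct $u,u'\in U_s$, the quantity $\|y_u-y_{u'}\|^2$ is a sum of independent variables in $[0,4b^2]$. By Lemma B.3, its mean is at least $k\sigma^2/8$. Chernoff's inequality and $k\ge p^2$ give

$$
\mathbb P\Big(\|y_u-y_{u'}\|^2<\frac{k\sigma^2}{16}\Big)\le\exp\Big(-\frac{k\sigma^2}{256b^2}\Big)\le e^{-c\beta p/\eta}.
$$

There are at most $e^{2p}$ pairs. So for small $\eta$, with probability at least $1/2$, the vectors $y_u$ with $u\in U_s$ are at mutual distance at least $d=\sigma\sqrt k/4$.

Since $\log N\ge\beta p/24$, $k\ge p^2$ and $\eta\le1$, both $d\sqrt{\log N}$ and $d^2/b$ are at least $c_\beta\sqrt{kp/m}$. On the separation event we apply (11). Off that event, the expectation over the signs is still nonnegative. Clipping is 1-Lipschitz, so contraction gives

$$
\mathbb E\max_{u\in U_s}(Ez)_u\ \ge\ \mathbb E\max_{u\in U_s}\langle\zeta,y_u\rangle\ \ge\ c_\beta\sqrt{kp/m}, \tag{13}
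$$

where $c_\beta$ does not depend on $\eta$.

The maximizers in $U_1,\dots,U_k$ use distinct filters, so they form a model support. By (3),

$$
\sum_{s=1}^k\max_{u\in U_s}(Ez)_u\le k\delta
$$

for every outcome. Taking expectations and using (13) yields $\delta\ge c_\beta\sqrt{kp/m}$. This contradicts (12) once $\eta<c_\beta^2$. ∎

The construction for Theorem 3.4 uses sequences with a flat spectrum and a piecewise quadratic phase.

**Lemma B.4 (Chirps).** *For all integers $g,\lambda\ge1$, there are real sequences $v_1,\dots,v_g$, supported on a common interval of $\lambda$ integers, such that for every $j\in\mathbb Z$ and all $s\ne s'$,*

$$
\Big|\sum_qv_s(q)v_s(q+j)-\mathbf 1_{\{j=0\}}\Big|\le\frac C{\sqrt\lambda},\qquad
\Big|\sum_qv_s(q)v_{s'}(q+j)\Big|\le C\sqrt{\frac g{\lambda|s-s'|}} .
$$

*Proof.* Let $\psi(\theta)=\theta(\pi-|\theta|)$ on $[-\pi,\pi]$. Its periodic extension is odd and continuously differentiable. It satisfies $|\psi'|\le\pi$, and $|\psi''|=2$ on each half of the interval. Put $\omega_s=s\lambda/(4\pi g)$ and

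$$
\tilde v_s(q)=\frac1{2\pi}\int_{-\pi}^\pi e^{\mathrm i(\omega_s\psi(\theta)-q\theta)}\,d\theta .
$$

These coefficients are real because $\psi$ is odd. By Parseval's identity, the translates of $\tilde v_s$ are orthonormal.

For $s\ne s'$, Parseval's identity expresses the correlations of $\tilde v_s$ and $\tilde v_{s'}$ as Fourier coefficients of $e^{\mathrm i(\omega_s-\omega_{s'})\psi}$. Van der Corput's lemma states that $|\int_Ie^{\mathrm i\Phi}|\le8\Lambda^{-1/2}$ for a smooth real $\Phi$ with $|\Phi''|\ge\Lambda$ on an interval $I$. Applied to each half of $[-\pi,\pi]$, it bounds these correlations by $C|\omega_s-\omega_{s'}|^{-1/2}$.

For $|q|\ge\lambda/2$, the phase $\Phi=\omega_s\psi-q\theta$ satisfies $|\Phi'|\ge|q|/2$. We integrate by parts, and the boundary terms cancel by periodicity. This gives

$$
|\tilde v_s(q)|\le\frac1{2\pi}\int_{-\pi}^\pi\frac{|\Phi''|}{|\Phi'|^2}\,d\theta\le\frac{8\omega_s}{q^2}\le\frac\lambda{q^2}.
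$$

Let $v_s$ be the restriction of $\tilde v_s$ to $|q|<\lambda/2$. Then $\|v_s-\tilde v_s\|\le C/\sqrt\lambda$, so truncation changes every correlation by at most $C/\sqrt\lambda$. Both claims follow, since $|s-s'|\le g$. ∎

**Theorem 3.4 (Restated).** *If $\rho\ge1$, an explicit filter bank has $\delta_{2k}^2\le C\rho K/m$ for all $k\le K$.*

*Proof.* Put $\ell_0=\lfloor\ell/t\rfloor$ and $\lambda=\min\{n,\ell_0\}$, so that $\nu/2\le\lambda\le\nu$. For each channel and each residue $0\le r<t$, consider the filter positions $r+tq$ with $0\le q<\ell_0$. The shift $S_j$ adds $j$ to $q$.

A *track* consists of a channel, a residue and an interval $[2b\lambda,(2b+1)\lambda)\subseteq[0,\ell_0)$ of values of $q$, where $b$ is an integer. Two tracks can share both channel and residue only if $\lambda=n$, and they are then separated by a gap of length at least $n$. So filters on different tracks are orthogonal at all shifts. The number of tracks is

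$$
Mt\Big\lfloor\frac{\ell_0+\lambda}{2\lambda}\Big\rfloor\ge\frac{Mt\ell_0}{3\lambda}\ge\frac m{6\nu}.
$$

Distribute the $K$ filters evenly among the tracks. By (2), each track receives at most $g=\lceil6K\nu/m\rceil\le19\rho$ filters. On each track, use the sequences of Lemma B.4.

A union of two model supports uses each filter at most twice. Every absolute row sum of the corresponding principal submatrix of $E$ is therefore at most

$$
\frac C{\sqrt\lambda}+C\sum_{d=1}^{g-1}\sqrt{\frac g{\lambda d}}\le\frac{Cg}{\sqrt\lambda}.
$$

By Gershgorin's theorem and (2), $\delta_{2k}^2\le C\rho^2/\nu\le C\rho K/m$. ∎

## C Mathematical Analysis: Reconstruction Bounds

**Theorem 3.6 (Restated).** *If $\delta_{2k}<1$, then*

$$
\delta_k\sqrt{\frac{1-\delta_{2k}}{1+\delta_k}}\le\mathcal E\le2\delta_{2k}\sqrt{\frac{1+\delta_{2k}}{1-\delta_k}} .
$$

*In the setting of Theorem 3.2, $2-o(1)\le\mathcal E\sqrt{m/H}\le C$ with probability tending to one.*

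*Proof.* Since $z\in\mathcal M_k$ and $\hat z-z\in\mathcal M_k^2$,

$$
\sqrt{\frac{1-\delta_{2k}}{1+\delta_k}}\;\frac{\|\hat z-z\|}{\|z\|}\le\frac{\|\hat x-x\|}{\|x\|}\le\sqrt{\frac{1+\delta_{2k}}{1-\delta_k}}\;\frac{\|\hat z-z\|}{\|z\|}.
$$

It remains to estimate $\|\hat z-z\|$. Put $h=Wx=z+Ez$.

For the upper bound, let $U=\operatorname{supp}z\cup\operatorname{supp}\hat z$. The nearest-point property gives $\|\hat z-h\|\le\|z-h\|$. Both $z$ and $\hat z$ vanish outside $U$, so

$$
\|\hat z-h_U\|\le\|z-h_U\|=\|(Ez)_U\|\le\delta_{2k}\|z\| .
$$

The triangle inequality gives $\|\hat z-z\|\le2\delta_{2k}\|z\|$.

For the lower bound, choose a model support $\Pi$ on which the principal submatrix of $E$ has an eigenvalue $\mu$ with $|\mu|=\delta_k$. Let $z$ be a corresponding eigenvector. For $u\in\Pi$ we have $h_u=(1+\mu)z_u$, and pooling either keeps this entry or sets it to zero. Since $|\mu|<1$, in both cases $|\hat z_u-z_u|\ge\delta_k|z_u|$. Hence $\|\hat z-z\|\ge\delta_k\|z\|$.

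The statement for Gaussian filters follows from Theorem 3.2 and from Theorem 3.1(a) with $\epsilon=e^{-H}$. ∎
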